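# BLIND RECOVERY OF SIGNAL DOMAINS IN POLYNOMIAL TIME, WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a signal is seen only through an unknown linear mixture, the domain on which it lives is lost. Recent work recovers the domain by discovering translation symmetry, for stationary Markov fields on a torus of known shape and without bounds on samples or running time. We prove that locality and non-Gaussianity suffice. Let the latent field live on any metric space of polynomial growth, with exponentially decaying cumulants and no nearly Gaussian direction. From polynomially many samples, a polynomial-time algorithm returns a metric space and a complete bank of exponentially localized filters. This space is the finest domain compatible with the data. For graph domains, it matches the true domain up to a distortion independent of size exactly when no local limit of the field splits into two non-interacting parts. Under a symmetry maximality assumption, we also recover an unknown, possibly non-Abelian symmetry group in polynomial time.

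## 1 INTRODUCTION

Images, sensor readings and spin configurations are functions on a domain, and most methods for processing them rely on knowing which sites are close. An unknown linear measurement $X=AF$ destroys this knowledge. Every observed coordinate may depend on every site, and the covariance of $X$ carries no information about the geometry.

Anonymous (2026) proposed to recover the domain from the symmetries of the data distribution. Their analysis concerns a stationary Markov field on a torus of given dimension and side lengths, and it describes the optimum of a non-convex objective. It leaves open whether recovery is computationally possible, and what happens for boundaries, other geometries and unknown groups. It also raises a more basic question: can a domain be recovered when it has no symmetry?

We show that it can. The higher cumulants define a linear map that sends every bounded matrix to a matrix that is local in the hidden geometry. This map lets us measure the concentration of a filter without knowing the sites, and then cover the domain with concentrated filters. We assume no stationarity, Markov property, density or parametric form. The mixing may be arbitrarily ill-conditioned.

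The paper makes three contributions:

- **Computing the finest domain:** One polynomial-time algorithm finds filters that are localized in every local model of the data, and a metric that dominates the metric of every such model (Theorem 1).
- **Characterizing identifiability:** We give a necessary and sufficient condition for this metric to agree with the true one up to bounded distortion (Theorem 2).
- **Discovering an unknown group:** For stationary fields under symmetry maximality, we obtain the multiplication table of the group and reduce blind inversion to blind deconvolution in polynomial time (Theorem 3).

## 2 Related Work

**Domain recovery and symmetry discovery.** Le Roux et al. (2007) recover the layout of permuted pixels from correlations. Anonymous (2026) and Efe & Ozakin (2026) study linear mixtures, and the problem considered here comes from their work. Soleymani et al. (2026) discover symmetries efficiently inside a known finite group with a known action.

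**Blind source separation.** Independent components and subspaces are identifiable (Comon, 1994; Theis, 2006), and local optima of moments can find them (Frieze et al., 1996; Vempala & Xiao, 2011). Our use of second-order optimality descends from these algorithms. Topographic and tree-dependent component analysis fit dependent sources (Hyvärinen et al., 2001; Bach & Jordan, 2003). Recent identifiability results for dependent sources use prescribed zeros in cumulant tensors (Mesters & Zwiernik, 2024; Ribot et al., 2025) or several environments (Xu et al., 2026). Tang et al. (2026) estimate decaying cumulants in known coordinates. We know of no earlier polynomial-time guarantee for recovering a connected unknown geometry from a linear mixture under decay assumptions of this kind.

**Locality from basis-free data.** Cotler et al. (2019) study generic uniqueness of local structure for Hamiltonians, and Kempf (2025) identifies a position basis from pointwise interactions. Špakula & Willett (2013) recover coarse geometry from the whole algebra of local operators. Ingrosso & Goldt (2022) and Lufkin et al. (2024) relate localized receptive fields to non-Gaussian inputs.

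## 3 Problem Setting

We observe independent copies of a centered vector $X\in\mathbb R^d$ with invertible covariance $\Sigma_X$. Fix $K,P\ge1$ and an order $k\ge3$. The letters $C,c$ denote positive constants that depend only on $K,P,k$ and may change between occurrences.

**Local models.** Let $D$ be a finite metric space, with distances written $|x-y|$ and allowed to be infinite. Let $F=(F_x)_{x\in D}$ be a centered field whose covariance $\Sigma$ has rank $d$. We call $(D,F,A)$ a *local model* of $X$ if $X=AF$ and:

- **(M1)** Every ball of radius $r$ has at most $K(1+r)^P$ sites.
- **(M2)** For $2\le m\le k$, the joint cumulants satisfy $|\kappa(F_{x_1},\dots,F_{x_m})|\le Ke^{-\operatorname{diam}\{x_1,\dots,x_m\}/K}$.
- **(M3)** The diagonal entries and the nonzero eigenvalues of $\Sigma$ are at least $1/K$.

The main case is $|D|=d$ with $A$ invertible. Allowing $|D|>d$ admits redundant filter banks. Condition (M1) covers grid regions of any shape, regular meshes of manifolds, and Cayley graphs of uniformly polynomial growth.

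**Non-Gaussianity.** Any two nondegenerate Gaussian fields of equal size are linear images of each other, so some non-Gaussianity is necessary. Let $Z=\Sigma_X^{-1/2}X$, and let $T^{(m)}$ be its cumulant tensor of order $m$.

**Assumption 1** (No Gaussian direction). *We have $\mathbb E\|Z\|^{2k}\le Kd^k$, and every unit vector $v$ satisfies*
$$\sum_{m=3}^k\|T^{(m)}(v,\cdot,\dots,\cdot)\|_F^2\ge 1/K .$$

For independent sources, this asks that each source have a cumulant of order $3,\dots,k$ bounded away from zero.

**Unavoidable ambiguities.** Changing distances by a bounded factor, or applying a local filter with a local inverse, gives another local model with a larger $K$. We therefore seek signals up to a local filter, and the domain up to *quasi-isometry*. A quasi-isometry is a map that preserves distances up to bounded multiplicative and additive errors and comes within bounded distance of every point.

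**Local limits.** Consider models whose domains are connected graphs with the path metric, each with a root. A sequence *converges locally* if its rooted balls of each radius stabilize and its cumulants converge entrywise (cf. Benjamini & Schramm, 2001). Every sequence has a convergent subsequence.

A limit *splits* if its Hilbert space of linear statistics is the sum of two nonzero closed subspaces, and every cumulant of order $2,\dots,k$ with an argument in each subspace vanishes. For example, a linear mixture of two independent fields splits.

## 4 Methodology

The algorithm takes $n$ samples, the numbers $P$ and $k$, and a tolerance $\tau$. It does not use $K$. Put $\varepsilon=\tau^2/d^2$ and $\theta=1/(2P)$. We work in exact real arithmetic, with eigendecompositions and elementary functions.

### 4.1 Cumulant Operator

Fixing the last $m-2$ indices of $T^{(m)}$ gives a symmetric matrix. Let $T_a$ run over these slices for all $3\le m\le k$, and define
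$$\mathcal N(M)=\sum_aT_aMT_a,\qquad N=\mathcal N(I),\qquad \Phi(w)=\|\mathcal N(ww^\top)\|_F^2 .$$
The map $\mathcal N$ is self-adjoint, preserves the semidefinite order, and does not depend on the orthonormal basis used for slicing. Assumption 1 gives $N\succeq I/K$.

Hats denote the versions computed from the empirically whitened sample. We rescale all slices by one factor so that $\|\hat N\|=1$, and put $\gamma=\lambda_{\min}(\hat N)$. Since $\operatorname{tr}\hat{\mathcal N}(ww^\top)=w^\top\hat Nw$, we have $\gamma^2/d\le\hat\Phi\le1$ on the unit sphere.

### 4.2 Filter Search

Start with $S=0$ and repeat the following steps for $j=1,2,\dots$

1. Put $M=(I+S)^{-1}$. Stop if $\|\hat{\mathcal N}(M)\|\le\gamma/2$. Otherwise put $\hat R=\hat{\mathcal N}(M)/\|\hat{\mathcal N}(M)\|$.
2. Starting at a top eigenvector of $\hat R$, increase
$$J(w)=\hat\Phi(\hat Rw)-\tfrac12\hat\Phi(w)+\tfrac14\hat\Phi(w)^{1+\theta}$$
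on the unit sphere until its gradient has norm at most $\varepsilon$ and its Hessian is at most $\varepsilon I$. Call the result $w_j$.
3. Add $\hat Q_j=\hat{\mathcal N}(w_jw_j^\top)$ to $S$.

The matrix $\hat R$ marks the part of the domain not yet covered. The first two terms of $J$ keep the search there, and the third prevents them from cancelling.

### 4.3 Domain Reconstruction

Put $\hat E_j=\hat{\mathcal N}(\hat Q_j)$. From an orthonormal eigendecomposition of each $\hat E_j$, collect $\sqrt\mu\,v$ for every eigenpair $(\mu,v)$ with $\mu\ge\eta$. Call these vectors $(f_i)_{i\in\mathcal I}$. Here $\eta\in\{1,\frac12,\frac14,\dots\}$ is the largest value for which $\Theta=\sum_if_if_i^\top\succeq\gamma I/4$.

The filters and recovered signals are
$$u_i=\Theta^{-1/2}f_i,\qquad Y_i=u_i^\top\hat\Sigma_X^{-1/2}X .$$
Define the couplings
$$s_{ij}=\tfrac12\langle u_i,u_j\rangle^2+\tfrac12\sum_a(u_i^\top\hat T_au_j)^2\in[0,1].$$
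Whenever $s_{ij}>\tau$, join $i$ and $j$ by an edge of length $1+\log(1/s_{ij})$. The recovered domain is $\mathcal I$ with the shortest-path metric $\rho$.

The *population version* uses exact cumulants, sets $\tau=0$, and takes a maximizer of $J$ in Step 2.

## 5 Theoretical Guarantees and Identifiability

We state the results and the mechanism here. Appendices A–F contain the proofs.

**Theorem 1** (The finest domain is computable). *Let $X$ satisfy Assumption 1 and have a local model. Let $0<\tau\le1/C$ and $n\ge Cd^{k+5}/(\delta\tau^4)$. With probability at least $1-\delta$, the algorithm uses at most $C(nd/\tau)^{O(k)}$ operations, and for every local model $(D,F,A)$ of $X$ there is a map $\pi:\mathcal I\to D$ with the following properties.*

1. *Every site has at most $C$ preimages and is within distance $C$ of $\pi(\mathcal I)$. Moreover,*
$$|\pi(i)-\pi(j)|\le C\rho(i,j).$$
2. *There are matrices $H,H'$ with $|H_{ix}|,|H'_{xi}|\le Ce^{-|\pi(i)-x|/C}$ such that, on a fresh sample,*
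$$\mathbb E\|Y-HF\|^2\le\tau^2,\qquad H'HF=F .$$

*The population version satisfies both conclusions with $\tau=0$. Its output is itself a local model of $X$, with $K$ replaced by $C$.*

The localization length does not grow with $d$, and the exponent of the running time does not depend on $K$ or $P$. We call a run *successful* if it is a population run or the estimation event of Lemma B.3 holds.

**Theorem 2** (When the true domain is recovered). *Let $\mathcal C$ be a class of local models on connected graphs, satisfying Assumption 1 with common $K,P,k$. The following are equivalent.*

1. *No local limit of $\mathcal C$ splits.*
2. *There are $L,\tau_0>0$ such that every successful run with $\tau\le\tau_0$, on any model in $\mathcal C$, satisfies*
$$C^{-1}|\pi(i)-\pi(j)|\le\rho(i,j)\le L\big(1+|\pi(i)-\pi(j)|\big).$$

Suppose two models from such a non-splitting class generate the same data. Applying both theorems to one population run shows that their domains are quasi-isometric, and that each field is an exponentially local filter of the other.

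If a limit splits, the population outputs are second models of the same data, in which statistics at bounded distance in $D$ can be arbitrarily far apart. The data then do not determine the geometry.

**Theorem 3** (Symmetry discovery). *Consider a sequence of models as in Theorem 2, indexed by $\nu$, with $|D_\nu|=d_\nu\to\infty$ and no splitting limit. Let $G_\nu$ be a group of signed permutation matrices that preserves the law of $F_\nu$ and acts transitively by graph automorphisms. Assume that:*

- *(a) An element of $G_\nu$ is determined by its action on any ball of radius $K$.*
- *(b) Whenever a subsequence converges locally, every orthogonal map preserving the whitened cumulants of the limit is, along a further subsequence, an entrywise limit of elements of $G_\nu$.*

*For every $\alpha>0$ there is a polynomial-time procedure, depending on $\alpha$ and the sequence through finitely many constants, with the following guarantee. For all large $\nu$, with probability at least $0.99$, it returns the multiplication table of $G_\nu$ and linear statistics $Y_{g,j}$ within $\alpha$ in $L^2$ of $\langle gh_j,F\rangle$. Here the $h_j$ are boundedly many filters localized at one site, and the group convolution $F\mapsto(\langle gh_j,F\rangle)_{g,j}$ has bounded condition number.*

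Condition (a) is automatic for regular actions. Condition (b) is a local-limit, order-$k$ version of the symmetry maximality assumption of Anonymous (2026).

**Measuring concentration blindly.** The two slices in $T_aMT_a$ share an index. This makes $\mathcal N(M)$ local even when $M$ is not, so the localization constants do not deteriorate during the search. It also makes $\Phi(w)$ comparable to $\sum_xw_x^4$ in the hidden coordinates (Lemma B.2).

**Emergence of localized filters.** A local maximum of a quartic form $\Psi$ with value $\lambda>0$ is the top eigenvector of $\Psi(w,w,\cdot,\cdot)$, with spectral gap at least $2\lambda/3$. For a spread-out vector, slow modulations would give nearly degenerate directions and contradict this gap. The vector is therefore concentrated, and the gap then forces exponential decay (Lemma C.1).

## 6 Examples

Each example is a class of models, with uniform constants in its hypotheses. In the first two, $D$ is any connected graph satisfying (M1) with at least three sites, and $k=4$.

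**Shot noise on any domain.** View the edges as unit intervals. To each point $s$ attach a pulse $h_s\in\mathbb R^D$ that decays exponentially away from $s$ and is Lipschitz in $s$. Assume $\|h_s\|\ge c$ and $\int h_sh_s^\top ds\succeq cI$. Let $F$ be the centered sum of the pulses over a unit-rate Poisson process. Then $T^{(m)}=\int g_s^{\otimes m}ds$, where $g_s=\Sigma^{-1/2}h_s$.

The matrix $\sum_zT^{(4)}_{xyzz}$ equals $\int\|g_s\|^2g_sg_s^\top ds\succeq cI$. Apply it to a unit vector $v$ and separate the terms with $|y-z|>r$. This gives
$$c\le Cr^{P/2}\|T^{(4)}(v,\cdot,\cdot,\cdot)\|_F+Ce^{-cr},$$
and a large constant $r$ yields Assumption 1.

If a limit split, then $\int\langle u,g_s\rangle^2\langle v,g_s\rangle^2ds=0$ for $u,v$ in different parts. Each $g_s$ would lie in one part, and by continuity and connectedness all would lie in the same part. Since they span the space, this is impossible. Theorem 2 therefore applies, including at boundaries.

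**Coupled variances.** Let $F_x=\sigma_x\xi_x$, where $\xi$ is standard Gaussian and independent of $\sigma$, with $\mathbb E\sigma_x^2=1$ and $\mathbb E\sigma_x^8\le C$. Suppose $V_{xy}=\operatorname{Cov}(\sigma_x^2,\sigma_y^2)$ decays exponentially and $|V_{xy}|\ge c$ on edges. Then $V_{xx}\ge c$, and $T^{(4)}(v,e_x,e_x,e_x)=3V_{xx}v_x$ gives Assumption 1.

The slice at an edge is $V_{xy}(e_xe_y^\top+e_ye_x^\top)$. These slices generate every $e_xe_y^\top$, so no nontrivial projection commutes with them. Hence no limit splits.

**A stationary field.** Take $k=3$. On $(\mathbb Z/\nu)^P$, a sum of independent site and edge variables gives a white field with
$$T^{(3)}(v,v,v)=\sum_xv_x^3+a\sum_x\sum_{y\sim x}v_x^2v_y$$
for small $a>0$. Assumption 1 holds by perturbation from $a=0$.

On the limit $\mathbb Z^P$, strict concavity near each $e_x$ shows that the maximizers on the unit sphere are $v^x=e_x+\frac a3\sum_{y\sim x}e_y+O(a^2)$, one for each site. They form a Riesz basis, and $\langle v^x,v^y\rangle=\frac{2a}3\mathbf 1_{x\sim y}+O(a^2)$ for $x\ne y$. In a splitting, each maximizer would lie in one part, which these inner products rule out. Every symmetry permutes the maximizers by a graph automorphism. Theorem 3 thus applies to the group of translations and signed axis permutations.

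## 7 Discussion

Locality and non-Gaussianity determine a finest signal domain, and this domain can be computed efficiently. A symmetry group, when present, can then be found by a local search on the recovered domain.

The results have limits. Assumption 1 excludes Gaussian directions, and (M1) excludes expanders. Signals are recovered up to a local filter bank, and removing that filter requires further priors. The polynomial bounds are not optimized, and the additional constants in Theorems 2 and 3 come from compactness and are not explicit. We report no experiments.

# THEORETICAL ANALYSIS

## A Overview of the Analysis Framework

### A.1 Preliminaries

Fix any local model. An array on $D$ is *local* if its entries are bounded by $Ce^{-c\operatorname{diam}\{x_1,\dots,x_m\}}$. A vector is *localized at $x$* if $|v_y|\le Ce^{-c|x-y|}$. A matrix is *localized at $x$* if $|M_{yz}|\le Ce^{-c(|x-y|+|x-z|)}$. We write $\|\cdot\|_*$ for the trace norm.

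Let $\mathcal V\subseteq\mathbb R^D$ be the range of $\Sigma$, with orthogonal projector $\Pi$. Negative matrix powers are taken on $\mathcal V$. The vector $\Sigma^{-1/2}F$ is the image of $Z$ under an isometry $\mathbb R^d\to\mathcal V$, and we identify the two. Matrices and tensors on $\mathcal V$ are extended by zero on $\mathcal V^\perp$.

### A.2 Proof Convention

The algorithm and the estimation event do not refer to the model. The conclusions therefore hold for all local models simultaneously. A superscript $\circ$ marks an exactly localized vector that approximates a computed one. Since $\tau\le1/C$, any quantity of size $Cd^2\varepsilon=C\tau^2$ is as small as we need. Population runs correspond to $\varepsilon=0$.

## B Implications of the Problem Setting

The first lemma is standard. Its last part is the argument of Combes & Thomas (1973).

**Lemma B.1** (Locality calculus).

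1. *Local matrices have norm at most $C$ on every $\ell^p$ and preserve localized vectors. A local array has bounded absolute sum over all indices but one, even with a weight $\operatorname{diam}^2$.*
2. *The product of two local arrays sharing an index is local. It remains local after summing over some, but not all, indices.*
3. *Let $B$ be symmetric and local. Suppose its spectrum outside an interval $[a,b]\subset[c,C]$ is at distance at least $c$ from that interval. Let $f$ equal $1$, $t^{\pm1/2}$ or $t^{-1}$ on $[a,b]$, and zero elsewhere. Then $f(B)$ is local.*

*Proof.* By (M1),
$$\sum_ye^{-|x-y|/r}\le Cr^P\qquad(r\ge1).\tag{1}$$
Part 1 follows from (1), the triangle inequality and the Schur test. For part 2, the diameter of a union of intersecting sets is at most the sum of their diameters. Half of the resulting decay pays for the summation.

For part 3, fix $x$, and let $\varphi=\min(|x-\cdot|,\ell)$ act by multiplication. The Schur test gives $\|e^{s\varphi}Be^{-s\varphi}-B\|\le Cs$ for small $s$. If $\zeta$ is at distance at least $c$ from the spectrum, a small constant $s$ therefore gives $\|e^{s\varphi}(\zeta-B)^{-1}e^{-s\varphi}\|\le C$. Letting $\ell\to\infty$ shows that the resolvent is local. Cauchy's formula on a contour around $[a,b]$ finishes the proof. □

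Consequently $\Pi$, $\Sigma^{\pm1/2}$ and all $T^{(m)}$ are local. Also $\Pi\succeq\Sigma/\|\Sigma\|$ gives $\Pi_{xx}\ge c$. Hence $|D|\le Cd$ and $\|T^{(m)}\|_F\le C\sqrt d$.

**Lemma B.2** (The cumulant operator creates locality). *The matrix $\mathcal N(M)$ is local whenever $\|M\|\le1$, and is localized at $x$ whenever $M$ is. The form $\Phi$ is given by a local symmetric array of order four. Under Assumption 1,*
$$c\|w\|_4^4\le\Phi(w)\le C\|w\|_4^4\qquad(w\in\mathcal V).$$

*Proof.* The coefficient of $M_{xx'}$ in $\mathcal N(M)_{yy'}$ is $\sum_a(T_a)_{yx}(T_a)_{x'y'}$. Since $m\ge3$, the index $a$ contains at least one site, so this array is local in $(y,x,x',y')$. Together with $|M_{xx'}|\le\|M\|$, this gives the locality claims. The upper bound follows from $|w_xw_yw_zw_t|\le\frac14(w_x^4+w_y^4+w_z^4+w_t^4)$.

For the lower bound, define nonnegative numbers $b_y$ and $t_{xy}$ by
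$$b_y^2=\sum_a(T_aw)_y^2=\mathcal N(ww^\top)_{yy},\qquad t_{xy}^2=\sum_a(T_a)_{xy}^2 .$$
Then $\|b\|_4^4\le\Phi(w)$, and $t$ is local. Cauchy–Schwarz gives $|(Nw)_x|\le\sum_yt_{xy}b_y$. By Assumption 1 and Lemma B.1, $N^{-1}$ is local. Thus $\|w\|_4\le C\|Nw\|_4\le C\|b\|_4$. □

**Lemma B.3** (Estimation). *For $n$ as in Theorem 1, the following holds with probability at least $1-\delta$, after a rotation of the empirical coordinates. We have $\hat\Sigma_X^{-1/2}X=(I+\Delta)Z$ with $\|\Delta\|\le\varepsilon$. Before rescaling,*
$$\|\hat T^{(m)}-T^{(m)}\|_F\le\varepsilon,\qquad\|\hat{\mathcal N}(M)-\mathcal N(M)\|_*\le\varepsilon\|M\|\quad\text{for all }M .$$

*Proof.* Put $b=(kK/(n\delta))^{1/2}$. For $m\le k$, the empirical moment tensor of $Z$ has mean squared Frobenius error at most $Kd^m/n$. By Markov's inequality, with probability at least $1-\delta$ every one of these errors is at most $bd^{m/2}$.

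The true moment tensors have norm at most $Cd^{m/2}$, and cumulants are bounded sums of tensor products of moments. The empirical cumulants of $Z$ therefore have errors at most $Cbd^{m/2}$.

Up to a rotation, empirical whitening multiplies $Z$ by the inverse square root of its empirical covariance, which is $I+O(bd)$. This changes each cumulant tensor by at most $Cbd^{3/2}$, so $\|\hat T^{(m)}-T^{(m)}\|_F\le Cbd^{k/2}$. Finally,
$$\|\hat{\mathcal N}(M)-\mathcal N(M)\|_*\le\|M\|\sum_a\|\hat T_a-T_a\|_F\big(\|\hat T_a\|_F+\|T_a\|_F\big)\le Cbd^{(k+1)/2}\|M\|.$$
The choice of $n$ gives $Cbd^{(k+1)/2}\le\varepsilon$. □

We work on this event from now on. The rescaling factor of Section 4.1 lies in $[c,C]$, and we apply it to the exact slices too. The errors are then at most $C\varepsilon$, and $\gamma\ge c$.

## C Analysis of the Filter Search

The next proof uses the IMS localization identity (Simon, 1983). Its balance of exponents resembles the one for localized modes on nonlinear lattices (Weinstein, 1999).

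**Lemma C.1** (Second-order points are localized). *Let $\Psi$ be a local symmetric array of order four, and let $w$ be a unit vector. Put $B=\Psi(w,w,\cdot,\cdot)$ and $q=\|w\|_4^4$. Suppose that $\lambda\ge cq^{1+\theta}$ and*
$$\|Bw-\lambda w\|\le C\varepsilon,\qquad z^\top Bz\le(\lambda/3+C\varepsilon)\|z\|^2\quad\text{for all }z\perp w.\tag{2}$$
*Then $q\ge c$, and $w$ is within $C\varepsilon$ of a unit top eigenvector $w^\circ$ of $B$ that is localized at some site.*

*Proof. Concentration.* For $r\ge1$, let $\psi_x\in\mathbb R^D$ be the unit vector proportional to $e^{-|x-\cdot|/r}$. Corresponding entries of $\psi_x$ and $\psi_y$ differ by a factor of at most $e^{2|x-y|/r}$. Hence
$$\|\psi_x-\psi_y\|\le\min\big(2,\ e^{2|x-y|/r}-1\big)\le4|x-y|/r .$$
Put $\bar\psi=\sum_xw_x^2\psi_x$ and
$$V=\sum_xw_x^2\|\psi_x-\bar\psi\|^2=1-\|\bar\psi\|^2 .$$
Since $\psi_x(z)\le e^{-|x-z|/r}$, the Schur test and (1) give
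$$1-V\le Cr^{2P}q.\tag{3}$$

Every scalar function $\varphi$ satisfies
$$(\varphi w)^\top B(\varphi w)=(\varphi^2w)^\top Bw-\tfrac12\sum_{x,y}B_{xy}w_xw_y(\varphi_x-\varphi_y)^2 .$$
Take $\varphi_x=\psi_x(z)-\bar\psi(z)$, for which $\varphi w\perp w$, and sum over $z$. By (2), the left side sums to at most $\lambda V/3+C\varepsilon$. The first term on the right sums to at least $\lambda V-C\varepsilon$. The last term sums in absolute value to at most
$$\frac8{r^2}\sum_{x,y,x',y'}|\Psi_{xyx'y'}|\,|x-y|^2\,|w_xw_yw_{x'}w_{y'}|\le\frac{Cq}{r^2}.$$
Thus $\lambda V\le C\varepsilon+Cq/r^2$.

Since $q\ge1/|D|$ and $\theta\le\frac12$, we have $\lambda\ge cd^{-3/2}$, so $\varepsilon/\lambda\le C\tau^2$. Combining with (3),
$$1\le C\tau^2+Cq^{-\theta}r^{-2}+Cr^{2P}q .$$
Choose $r$ to be a large constant times $q^{-\theta/2}$. The first two terms then total at most $\frac12$, and the third is at most $Cq^{1-\theta P}=Cq^{1/2}$. Hence $q\ge c$ and $\lambda\ge c$.

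*Exponential decay.* The matrix $B$ is within $C\varepsilon$ of $\lambda ww^\top+(I-ww^\top)B(I-ww^\top)$. By (2), its top eigenvalue is therefore simple and separated from the others by at least $\lambda/2$, and it has a unit eigenvector $w^\circ$ within $C\varepsilon$ of $w$.

The matrix $B$ is local because $|w_x|\le1$. Lemma B.1(3) shows that the projector $w^\circ w^{\circ\top}$ is local. Since $\|w\|_\infty^2\ge q$, some site has $|w^\circ_x|\ge c$. Dividing row $x$ of the projector by $w^\circ_x$ proves the claim. □

**Corollary C.2** (No delocalized maxima). *Every local maximum of $\Phi$ on the unit sphere of $\mathcal V$ is localized at some site.*

*Proof.* On the sphere, a quartic form with value $\lambda$ at $w$ has gradient $4(Bw-\lambda w)$ and Hessian $z\mapsto12z^\top Bz-4\lambda\|z\|^2$. This gives (2) with $\varepsilon=0$ for $z\in\mathcal V$, and then for all $z$ because $B=\Pi B\Pi$. Lemma B.2 gives $\lambda\ge cq\ge cq^{1+\theta}$. □

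**Lemma C.3** (One iteration). *Step 2 takes at most $C(d/\tau)^{O(1)}$ ascent steps. Its output $w_j$ satisfies $\operatorname{tr}(M\hat Q_j)\ge c$, and is within $C\varepsilon$ of a unit vector $w_j^\circ\in\mathcal V$ localized at a site $x_j$.*

*Proof.* The ascent is standard (cf. Boumal et al., 2019). Since $\gamma^2/d\le\hat\Phi\le1$, the first three derivatives of $J$ along great circles are bounded by a computable $\Lambda=O(d^2/\gamma^4)$. While the stopping rule fails, take a step of length $\varepsilon/\Lambda$, along the gradient if its norm exceeds $\varepsilon$, and along a suitably signed top Hessian eigenvector otherwise. This gains at least $\varepsilon^3/(3\Lambda^2)$. As $|J|\le2$, the step bound follows.

The starting point is fixed by $\hat R$, so $J$ is positive there. Thus the output $w=w_j$ has $J(w)\ge0$. Put $t=\hat\Phi(w)$ and
$$\hat\Psi(u)=\hat\Phi(\hat Ru)-\beta\hat\Phi(u),\qquad\beta=\tfrac12-\tfrac14(1+\theta)t^\theta .$$
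By convexity of $s\mapsto s^{1+\theta}$, the function $J-\hat\Psi$ is minimized at $w$, with value $-\theta t^{1+\theta}/4$. So $\hat\Psi$ also satisfies the stopping rule at $w$. Moreover,
$$\lambda:=\hat\Psi(w)\ge\theta t^{1+\theta}/4\ge cq^{1+\theta},$$
because $t\ge\Phi(w)-C\varepsilon\ge cq$ by Lemma B.2 and $q\ge c/d$.

Put $R=\mathcal N(M)/\|\hat{\mathcal N}(M)\|$ and $\Psi(u)=\Phi(Ru)-\beta\Phi(u)$. The denominator exceeds $\gamma/2$ and $\|M\|\le1$. By Lemma B.2, $R$ and $\Psi$ are local, with constants independent of earlier iterations.

The forms $\Psi$ and $\hat\Psi$ differ by at most $C\varepsilon$ on the sphere. By polarization, so do their multilinear forms on unit vectors. The derivative formulas in Corollary C.2 now give (2). Lemma C.1 yields $w_j^\circ$, which lies in the range of $B$ and hence in $\mathcal V$. It also yields $t\ge c$.

Finally, $J(w)\ge0$ and $t\le1$ imply $\|\hat Rw\|^4\ge\hat\Phi(\hat Rw)\ge t/4$. Since $0\preceq\hat R\preceq I$,
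$$\operatorname{tr}(M\hat Q_j)=w^\top\hat{\mathcal N}(M)w\ge\tfrac\gamma2\|\hat Rw\|^2\ge c.\qquad\square$$

The matrices $Q_j=\mathcal N(w_j^\circ w_j^{\circ\top})$ and $E_j=\mathcal N(Q_j)$ are positive semidefinite and localized at $x_j$. They are within $C\varepsilon$ of $\hat Q_j$ and $\hat E_j$ in trace norm. The next proof is a localized form of the log-determinant potential argument (Dani et al., 2008).

**Lemma C.4** (Bounded overlap and coverage). *Each site equals $x_j$ for at most $C$ iterations. The search stops after at most $Cd$ iterations, and then $\sum_j\hat E_j\succeq\gamma I/2$ on $\mathcal V$.*

*Proof.* Consider $m$ iterations with center $x$, and add their matrices $\hat Q_j$ in order, with partial sum $S'$. Before each addition $S'\preceq S$, so Lemma C.3 gives $\operatorname{tr}((I+S')^{-1}\hat Q_j)\ge c$. Each addition therefore multiplies $\det(I+S')$ by at least $1+c$.

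At the end, $S'_{yy}\le Cme^{-c|x-y|}+\delta_y$, with $\delta_y\ge0$ and $\sum_y\delta_y\le Cm\varepsilon$. Hadamard's inequality and $\log(1+a+b)\le\sqrt a+b$ give
$$cm\le\log\det(I+S')\le C\sqrt m+Cm\varepsilon .$$
Thus $m\le C$, and the search stops within $C|D|\le Cd$ iterations.

At termination, apply $\hat{\mathcal N}$ to $I\preceq M+S$. This gives $\gamma I\preceq\gamma I/2+\sum_j\hat E_j$. □

## D Analysis of Domain Reconstruction

Set $\pi(i)=x_j$ when $f_i$ comes from $\hat E_j$.

**Lemma D.1** (A localized tight frame). *The fibers of $\pi$ have size at most $C$. There are vectors $u_i^\circ\in\mathcal V$, localized at $\pi(i)$, such that*
$$\sum_iu_i^\circ u_i^{\circ\top}=\Pi,\qquad\|u_i^\circ\|\ge c,\qquad\sum_i\|u_i-u_i^\circ\|^2\le Cd\varepsilon^2 .$$

*Proof.* For a threshold $\eta$, let $g(t)=2\eta t/(\eta+t)$. The discarded part of $\hat E_j$ is at most $g(\hat E_j)$, and the resolvent identity gives $\|g(\hat E_j)-g(E_j)\|\le C\varepsilon$.

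The matrix $g(E_j)$ is positive semidefinite, and its diagonal entries are at most $2\min(\eta,(E_j)_{yy})$. Hence $g(E_j)/\sqrt\eta$ is localized at $x_j$. By Lemma C.4 and the Schur test, the sum of the discarded parts has norm at most $C\sqrt\eta+Cd\varepsilon$. This is below $\gamma/4$ for a small constant $\eta$, so the selected threshold is at least $c$. Since $\operatorname{tr}\hat E_j\le1$, each iteration contributes at most $C$ vectors.

If $\hat E_jf_i=\mu f_i$, put $f_i^\circ=E_jf_i/\mu$. This vector is localized at $x_j$, is within $C\varepsilon$ of $f_i$, and has norm at least $c$. The matrix $\Theta^\circ=\sum_if_i^\circ f_i^{\circ\top}$ is local, and $\|\Theta-\Theta^\circ\|_F\le C\sqrt d\,\varepsilon$. In particular $\Theta^\circ\succeq cI$ on $\mathcal V$.

Put $u_i^\circ=(\Theta^\circ)^{-1/2}f_i^\circ$. Localization follows from Lemma B.1. The error bound holds because the inverse square root is Lipschitz in Frobenius norm on matrices bounded below by $cI$. □

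**Proof of Theorem 1.** The running time follows from Lemmas C.3 and C.4.

*Geometry.* The fibers are bounded by Lemma D.1. For every site $x$,
$$c\le\Pi_{xx}=\sum_i(u_i^\circ)_x^2\le Ce^{-c\operatorname{dist}(x,\pi(\mathcal I))},$$
so $x$ is within distance $C$ of $\pi(\mathcal I)$.

Let $s^\circ_{ij}$ be the couplings computed from $u^\circ$ and the exact slices. Locality gives $s^\circ_{ij}\le Ce^{-c|\pi(i)-\pi(j)|}$, and $|s_{ij}-s_{ij}^\circ|\le C\sqrt d\,\varepsilon\le\tau/2$. On an edge we therefore have $s_{ij}\le2s^\circ_{ij}$, so
$$|\pi(i)-\pi(j)|\le C\big(1+\log(1/s_{ij})\big).$$
Summing along paths proves part 1.

*Signals.* Let $U^\circ$ have rows $u_i^{\circ\top}$, and take $H=U^\circ\Sigma^{-1/2}$ and $H'=\Sigma^{1/2}U^{\circ\top}$. These matrices have the stated decay, and $H'HF=\Pi F=F$. Lemmas B.3 and D.1 give $\mathbb E\|Y-HF\|^2\le Cd\varepsilon^2\le\tau^2$.

*The population output is a model.* Here $Y=U^\circ Z$, so $X$ is a linear function of $Y$. Part 1 transfers (M1) from $D$ to $(\mathcal I,\rho)$. The covariance of $Y$ is a projector of rank $d$ with diagonal at least $c$, which gives (M3).

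Since $\|u_l\|\le1$ for all $l$, any cumulant of order $2,\dots,k$ with $Y_i$ and $Y_j$ among its arguments has square at most $Cs_{ij}\le Ce^{-\rho(i,j)}$. Choosing the most distant pair gives (M2). □

## E Analysis of Identifiability

### E.1 Passing to Local Limits

Take successful runs along a locally convergent sequence. Each site carries boundedly many iterations $j$ and indices $i$. By a diagonal argument, we may assume that these labels stabilize, and that the bounded scalars and arrays constructed above converge entrywise.

Localized vectors then converge in $\ell^2$. Contractions of local arrays pass to the limit by dominated convergence. So do $\Pi$, $\Sigma^{-1/2}$ and $(\Theta^\circ)^{-1/2}$, because the functions defining them are uniform limits of polynomials on $\{0\}\cup[c,C]$.

The limit thus has a Hilbert space $\mathcal V$, tensors $T^{(m)}$, and nonzero vectors $u_i$ with $\sum_iu_iu_i^\top=\Pi$. If $\tau\to0$, the computed couplings converge to the couplings of these vectors.

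### E.2 Proof of Theorem 2

*1 implies 2.* The lower bound is part of Theorem 1. A geodesic in $D$ can be followed by points of $\pi(\mathcal I)$ with steps of length at most a constant $C_0$. It therefore suffices to bound $\rho(i,j)$ uniformly when $|\pi(i)-\pi(j)|\le C_0$.

Suppose this fails. Then there is a sequence of successful runs with $\tau\to0$, and of such pairs with $\rho(i,j)\to\infty$. Pass to a limit rooted at $\pi(i)$. No finite chain of positive limit couplings joins $i$ to $j$, since such a chain would keep $\rho(i,j)$ bounded.

Let $\mathcal V_1$ be the closed span of the vectors reachable from $u_i$ by such chains. Let $\mathcal V_2$ be the closed span of the remaining vectors. Both are nonzero, and together they span $\mathcal V$. A zero coupling means $\langle u,u'\rangle=0$ and $u^\top T_au'=0$ for every $a$. The limit therefore splits, a contradiction.

*2 implies 1.* Suppose a limit splits as $\mathcal V_1\oplus\mathcal V_2$, and take population runs along the defining sequence. We show that each limit filter lies in one part.

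Slice the limit tensors in an orthonormal basis adapted to the splitting. Each slice is then supported on one part. It follows that $\mathcal N(M)$ is block diagonal for every bounded $M$, and is supported on one part if $M$ is. It also follows that $\Phi(v_1+v_2)=\Phi(v_1)+\Phi(v_2)$ for $v_1\in\mathcal V_1$ and $v_2\in\mathcal V_2$.

For each iteration, the limit of $R$ is therefore block diagonal. So $\Psi$ is additive across the parts, and $B$ is block diagonal. By (2) with $\varepsilon=0$ and $\lambda\ge c$, the vector $w_j$ spans a simple eigenspace of $B$. It must lie in one part. The matrix $E_j$ and its retained eigenvectors are supported on that part. Hence $\Theta$ is block diagonal, and each $u_i$ lies in one part.

Both parts contain filters, because the filters span $\mathcal V$. Choose $u_i\in\mathcal V_1$ and $u_{i'}\in\mathcal V_2$. Statement 2 gives $\rho(i,i')\le L'$ along the sequence, for some fixed $L'$. A shortest path then has at most $L'$ edges, each with coupling at least $e^{-L'}$. By Theorem 1, it stays in a bounded ball of $D$. A subsequence yields a chain of positive limit couplings from one part to the other, which is impossible. □

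## F Analysis of Symmetry Discovery

**Proof of Theorem 3.** Constants may now also depend on the sequence. Run the algorithm with $\tau=1/d$ and $\delta=0.01$. By Theorem 2, $\pi$ is a quasi-isometry for large $\nu$.

Each test below involves boundedly many filters with bounded coefficients, so its sampling error tends to zero. We accordingly write $u_i$ for $u_i^\circ$. The group $G=G_\nu$ commutes with $\Sigma$ and preserves every $T^{(m)}$. Condition (a) gives $|G|\le Cd$. Fix $o\in\mathcal I$, and let $\mathcal I_r$ be the $\rho$-ball of radius $r$ around $o$.

*Candidates.* A candidate centered at $i\in\mathcal I$ is a tuple $(z_j)_{j\in\mathcal I_r}$ of the form
$$z_j=\sum_lc_{jl}u_l,\qquad|c_{jl}|\le Le^{L\rho(o,j)-\rho(i,l)/L}.$$
Accept it if its inner products, its values of $T^{(3)},\dots,T^{(k)}$, and the numbers $z_j^\top Nz_j$ agree within $1/r$ with those of $(u_j)_{j\in\mathcal I_r}$.

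For a large constant $L$, independent of $r$, every tuple $(gu_j)$ is a candidate with exact agreement. Indeed, take $c_{jl}=\langle gu_j,u_l\rangle$ and choose $\pi(i)$ near $g\pi(o)$. The coefficient bound then follows from localization and the quasi-isometry.

Now fix $r$. Truncating the coefficients to a large ball around $i$, and rounding them toward zero on a fine grid, gives a list of $O(d)$ candidates. For every $g$, this list contains an accepted candidate as close to $(gu_j)$ as we wish.

*Accepted candidates are near symmetries.* We claim that for every $s$ and $\alpha'>0$ there is $r\ge s$ with the following property. For all large $\nu$, every accepted candidate is within $\alpha'$ of some $(gu_j)$ on $\mathcal I_s$.

Otherwise, take counterexamples with $r,\nu\to\infty$ and sampling errors tending to zero. Apply an element of $G$ that moves $\pi(i)$ to $\pi(o)$, and pass to a local limit rooted there. The coefficient bound makes each $z_j$ uniformly localized, so we may assume that it converges in $\ell^2$. Every index of the limit eventually belongs to $\mathcal I_r$.

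Agreement of inner products shows that $u_j\mapsto z_j$ extends to an isometry $W:\mathcal V\to\mathcal V$. It satisfies $T^{(m)}(W\cdot,\dots,W\cdot)=T^{(m)}$. The restriction of $T^{(m)}(z_j,\cdot,\dots,\cdot)$ to $W\mathcal V$ therefore has the same norm as $T^{(m)}(u_j,\cdot,\dots,\cdot)$. Since $z_j^\top Nz_j=u_j^\top Nu_j$, these restrictions account for the entire norms.

Thus all cumulants between $W\mathcal V$ and its orthogonal complement vanish. The limit does not split, so $W$ is onto. By (b), $W$ is an entrywise limit of elements $g_\nu\in G_\nu$. These are signed permutations, so for each $x$ the vector $g_\nu e_x$ eventually equals $We_x$. Localization then gives $g_\nu u_j\to z_j$, contradicting the choice of counterexamples.

*Listing the group.* Choose a constant $s_0$ such that, for $|x-\pi(o)|\le K$, truncating $e_x=\sum_j(u_j)_xu_j$ to $\mathcal I_{s_0}$ has $\ell^1$ error at most $\frac14$. By (a), distinct group elements differ by at least $\sqrt2$ on one such $e_x$. Hence there is a constant $c_0>0$ with
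$$\max_{j\in\mathcal I_{s_0}}\|gu_j-g'u_j\|\ge c_0\qquad(g\ne g').$$
Apply the claim with $s\ge s_0$ and $\alpha'\le c_0/5$. Grouping accepted candidates at distance at most $c_0/2$ on $\mathcal I_{s_0}$ gives exactly one cluster for each $g$. Choose a representative $z^g$ from each. The identity is the cluster near $(u_j)$.

*Multiplication.* Put
$$\Pi_s=\sum_{j\in\mathcal I_s}u_ju_j^\top,\qquad W_g=\sum_{j\in\mathcal I_s}z_j^gu_j^\top,$$
so that $\|W_g-g\Pi_s\|\le|\mathcal I_s|\alpha'$. Call $g'$ *short* if $\|\Pi_sz_j^{g'}-z_j^{g'}\|\le c_0/10$ for all $j\in\mathcal I_{s_0}$.

Choose $s$ large and then $\alpha'$ small. By localization, every element moving $\pi(o)$ by at most one edge is short. These elements generate $G$, because the graph is connected and the action is transitive.

For short $g'$ and $j\in\mathcal I_{s_0}$, the vector $W_gz_j^{g'}$ is within $c_0/5$ of $gg'u_j$. This identifies the cluster of $gg'$. Right multiplication by a generating set determines the full table.

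*The convolution.* For $j\in\mathcal I_{s_0}$, output $Y_{g,j}=\langle z_j^g,\hat\Sigma_X^{-1/2}X\rangle$, and put $h_j=\Sigma^{-1/2}u_j$. If $\alpha'\le\alpha/2$, the stated accuracy holds for large $\nu$.

The convolution has bounded norm because the filters are localized and the stabilizers have bounded size. For the lower bound, let $m$ be the stabilizer size. For every site $x$ and vector $v$,
$$\sum_g\langle v,ge_x\rangle^2=m\|v\|^2 .$$
Expand $e_{\pi(o)}$ over $\mathcal I_{s_0}$ with $\ell^1$ error at most $\frac14$. The triangle inequality in $\ell^2(G)$ gives
$$\tfrac34\sqrt m\,\|v\|\le C\Big(\sum_{g,j}\langle v,gu_j\rangle^2\Big)^{1/2}.$$
Taking $v=\Sigma^{-1/2}F$ bounds the condition number. □
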